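# A Sharp Accuracy Threshold for Generative Learning via Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage Schrödinger Bridge of Wang, Jiao, Xu, Wang and Yang generates samples from two estimators: a density ratio at one noise level $\sigma$, and the scores at levels up to $\sigma$. We determine how accurate these estimators must be before any algorithm can use them efficiently. Let the data lie in a ball of radius $R$ in $\mathbb R^d$, with $\log d\ll R^2/\sigma^2\ll d$, and let the $L^2$ errors be at most $\exp(-aR^2/\sigma^2)$. If $a>\pi^2/8$, polynomially many evaluations suffice to sample the smoothed data distribution. If $a<\pi^2/8$, every randomized adaptive algorithm needs $\exp(\Omega(R^2/\sigma^2))$ evaluations. The upper bound replaces Monte Carlo estimation of the drift by Wiener prediction in the noise level. The lower bound shows that no arrangement of queries in high dimension can predict further.

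## 1. Introduction

Score-based generative models usually add so much noise that the data distribution becomes nearly Gaussian. Wang et al. [1] stop at a moderate level $\sigma$. Their first stage reaches the smoothed distribution $q_\sigma$ through a Schrödinger Bridge, whose drift is computed by Monte Carlo from a learned density ratio and score. Their second stage removes the noise. For CIFAR-10 they take $\sigma=1$, far below the radius of the data.

They prove consistency, without log-concavity or a log-Sobolev inequality, as the estimation errors vanish and the number of evaluations grows. It is natural to ask for a quantitative version. When scores are available at all noise levels, inverse-polynomial errors and polynomially many evaluations suffice [2, 3]. Here the levels above $\sigma$ are missing, and the density ratio has to replace them.

We find the accuracy at which this replacement becomes efficient. Write $\rho=R/\sigma$. Our contributions are as follows.

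- We prove that errors $e^{-a\rho^2}$ with $a<\pi^2/8$ force exponentially many evaluations. This holds for every algorithm, whether it aims at $q_\sigma$ or at the data distribution. In particular, it holds for the full method of [1] with any tuning.
- We give a first stage that uses the same two estimators and makes polynomially many evaluations whenever $a>\pi^2/8$. The constant is therefore sharp.

The threshold is higher than one might guess. A mode at distance $R$ changes the density ratio at a typical Gaussian point by about $e^{-\rho^2/2}$, so estimation error can erase it when $a<1/2$. For $1/2<a<\pi^2/8\approx1.23$, the trace of the mode is exponentially larger than the error, and the mode still cannot be found.

## 2. Background

Let $p$ be a probability measure on $\{|y|\le R\}\subset\mathbb R^d$. Put $q_{\tilde\sigma}=p*\mathcal N(0,\tilde\sigma^2I)$, and let $f$ be the density of $q_\sigma$ with respect to $\mathcal N(0,\tau I)$.

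**Definition.** A pair $(\hat f,\hat s)$ is *$\delta$-accurate* for $p$ if
$$
\|\hat f/f-1\|_{L^2(q_\sigma)}\le\delta,\qquad
\sigma\,\|\hat s(\cdot,\tilde\sigma)-\nabla\log q_{\tilde\sigma}\|_{L^2(q_{\tilde\sigma})}\le\delta\quad(0<\tilde\sigma\le\sigma).
$$
A *sampler* knows $d,R,\sigma,\tau,\delta$ and accesses $p$ only by evaluating $\hat f$ and $\hat s$. It may be randomized, may choose points and noise levels adaptively, and computes with real numbers at no cost.

The score norm is that of [1]. The ratio error is measured there in $L^2(p)$. We use relative error under $q_\sigma$, because the first stage evaluates $\hat f$ at noisy points. With this choice $\tau$ plays no role, since changing it multiplies $f$ by a known function.

From now on we rescale so that $\sigma=\tau=1$ and $R=\rho$. Let $Y\sim p$, let $W$ be an independent Brownian motion, and let $P_t$ be the law of $tY+W_t$. Define
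$$
L(t,\xi)=\int e^{\langle\xi,y\rangle-t|y|^2/2}\,p(dy),\qquad b(t,\xi)=\nabla_\xi\log L(t,\xi).
$$
Then $L(t,\cdot)$ is the density of $P_t$ with respect to the law of $W_t$, and $b$ is the posterior mean of $Y$. On $[0,1]$, the process $tY+W_t$ is the first-stage bridge of [1]. Its drift is $b$, and its terminal law is $P_1=q_\sigma$.

We have $f=L(1,\cdot)$. For $t=\tilde\sigma^{-2}$, we also have $\nabla\log q_{\tilde\sigma}(\xi/t)=t\,b(t,\xi)-\xi$. Thus $\hat s$ is equivalent to an estimator $\hat b$ with
$$
t\,\|\hat b(t,\cdot)-b(t,\cdot)\|_{L^2(P_t)}\le\delta\qquad(t\ge1).\tag{1}
$$
The first stage runs over $t\le1$, while the estimators describe $t\ge1$. This is a prediction problem, and both of our bounds rest on one Poisson integral.

**Lemma 1.** For $\Omega,u>0$, put
$$
w(\omega)=\tfrac12\min\{\omega^2,\Omega^2\},\qquad
V(u,\omega)=\frac1\pi\int_{\mathbb R}\frac{u\,w(\omega+s)}{u^2+s^2}\,ds .
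$$
Then
$$
\frac{2\Omega u}{\pi}-\frac{u^2}2\le V(u,\omega)\le\frac{2\Omega u}{\pi}+\frac{\omega^2}2 .
$$

Informally, a signal with Gaussian spectrum, observed with error $e^{-\Omega^2/2}$, can be predicted over a distance $2\Omega/\pi$. This distance equals $\rho$ when $\Omega^2/2=\pi^2\rho^2/8$.

Throughout, "poly" denotes a polynomial in $d$ and $\rho$ that may change from line to line. All proofs are in Appendix A.

## 3. Sampling from the Two Estimators

### 3.1 Extrapolation in the noise level

At the population level, the missing density ratios are nearly linear combinations of ratios at lower noise.

**Theorem 1.** Fix $a_1\in(\pi^2/8,2]$. There is $c>0$ with the following property. For large $\rho$ there are at most $3\rho^5$ nodes $s_j\in[1,3\rho]$ and real coefficients with $\sum_j|\gamma_j|\le e^{a_1\rho^2}$ such that, for all $d$, $p$ and $s\ge0$,
$$
\mathbb E\Big|L(s^2,sW_1)-\sum_j\gamma_j\,L\big((s+s_j)^2,(s+s_j)W_1\big)\Big|\le e^{-c\rho^2}.
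$$

The terms in this sum can be recovered from $(\hat f,\hat s)$ with a polynomial loss of accuracy.

**Theorem 2.** Let $\rho\ge2$, $e^{-2\rho^2}\le\delta\le1$ and $1\le t\le16\rho^2$. From poly evaluations of a $\delta$-accurate pair, one can compute a randomized estimate $\hat L(t,\xi)$ with
$$
\mathbb E\,|\hat L(t,W_t)-L(t,W_t)|\le\mathrm{poly}\cdot\delta .
$$

### 3.2 The extrapolated bridge algorithm

Set $\tilde L(0,0)=1$ and, for $0<t\le1$,
$$
\tilde L(t,\xi)=\sum_j\gamma_j\,\hat L\big((\sqrt t+s_j)^2,\,(1+s_j/\sqrt t)\,\xi\big).
$$
Let $B=\sqrt d+4\rho$, and let $1/h$ be a sufficiently large integer of polynomial size.

> **Algorithm 1.** Start at $\xi=0$. For $t=0,h,\dots,1-h$:
>
> 1. Draw $g\sim\mathcal N(0,I)$ and propose $\xi'=\xi+\sqrt h\,g$.
> 2. Reject if $|g|>B$ or $\tilde L(t,\xi)\le0$. Otherwise accept with probability $\tilde L(t+h,\xi')/(2\tilde L(t,\xi))$, clipped to $[0,1]$.
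> 3. Repeat until acceptance and set $\xi=\xi'$. After $\lceil\rho^2\rceil$ rejections, leave $\xi$ unchanged.
>
> Return $\xi$.

**Theorem 3.** For every $a>\pi^2/8$ there is $c>0$ such that the following holds for large $\rho$ and $d\le e^{c\rho^2}$. For every $p$ and every $e^{-a\rho^2}$-accurate pair, Algorithm 1 makes poly evaluations, and its output is within $e^{-c\rho^2}$ of $q_\sigma$ in total variation.

### 3.3 Optimality of the threshold

**Theorem 4.** For every $0<a<\pi^2/8$ there are $c,C>0$ such that the following holds for large $\rho$ and $d\ge C\rho^2$. For every sampler making at most $e^{c\rho^2}$ evaluations, there are a distribution $p$ and an $e^{-a\rho^2}$-accurate pair on which the output law $\hat q$ satisfies
$$
\mathrm{TV}(\hat q,q_\sigma)\ge0.99\qquad\text{and}\qquad\mathcal W_2(\hat q,p)\ge R/3 .
$$

The hard distribution puts almost all its mass at a hidden point. Nearly all of its other atoms form a *mask*, a known set of points with tiny random weights. A linear combination of answers can reveal the hidden point only if it is large there and amplifies neither the estimation error nor the randomness of the mask. We turn any such combination into a one-dimensional predictor that contradicts Lemma 1.

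## 4. Related Work

The Monte Carlo drift of [1] also appears in the Schrödinger–Föllmer sampler [4], for which improved error bounds are given in [5]. These are upper bounds for particular algorithms, under regularity conditions on the density ratio. Franzese et al. [6] study the effect of shortening the forward diffusion.

The closest results concern the query complexity of diffusion sampling. Xun and Price [7] prove that $\widetilde\Omega(\sqrt d)$ queries to polynomially accurate scores are necessary. Chen et al. [2] and Wang and Zhang [3] determine the tradeoff between score error and query count up to logarithms. These papers allow large noise levels, and the complexities are polynomial.

We borrow from [7] the use of random codebooks and the freedom to corrupt an estimator on atypical points. Codebooks of geometrically increasing sizes are combined in [3]. The lower bounds in those papers return a fixed reference answer to most queries. Our estimators are accurate enough for typical answers to depend on the hidden point, so a different argument is needed.

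Exponential lower bounds for general non-log-concave targets appear in [8, 9], in a model without smoothed scores. To our knowledge, no sharp accuracy threshold was known when the noise level is capped.

Several of our tools are known. Theorem 1 uses Kolmogorov–Wiener spectral factorization [10]. Scores are interpolated between nearby noise levels in [3], and diffusion steps are sampled by rejection in [11]. Likelihood-ratio bounds for adaptive measurements of a signal in Gaussian noise appear in [12]. We also use the Johnson–Lindenstrauss lemma [13].

## 5. Conclusion

In high dimension, the two estimators of [1] support efficient sampling of $q_\sigma$ when their error is below $\exp(-\pi^2R^2/8\sigma^2)$, and this constant cannot be reduced. Any polynomial guarantee at statistical accuracy must therefore use more than bounded support and these error bounds.

The result is asymptotic and worst-case, and Algorithm 1 is not meant for practical use. We have not determined the optimal rate $c$ in Theorem 4, the behavior at $a=\pi^2/8$, or the threshold at a fixed ratio $d/\rho^2$.

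## A. Proofs

### A.1 Proof of Theorem 1

Let $\Omega=\sqrt{2a_1}\,\rho$, $\Delta=2\Omega/\pi-\rho$ and $h=\rho^{-3}$. Then $\Delta/\rho$ is a constant in $(0,1)$.

Let $w^\circ\le w$ be the $2\pi/h$-periodic function that equals $w$ on $|\omega|\le\pi/h$, and let $V^\circ\le V$ be its Poisson integral. The difference $w-w^\circ$ consists of bumps of integral at most $\Omega^3$, centered at the nonzero multiples of $2\pi/h$. Hence $V-V^\circ=O(u\Omega^3h^2)$ for $|\omega|\le\pi/h$. By Lemma 1 and periodicity,
$$
V^\circ(\Delta,\omega)\ge 2\Omega\Delta/\pi-\Delta^2/2-1\quad\text{for all }\omega .
$$

For $\lambda=u+\mathrm i\omega$, let $k(\lambda)=\sum_{n\ge0}k_ne^{-nh\lambda}$ be the outer function of $e^{-h\lambda}$ with $|k|=e^{-V^\circ}$ and $k_0>0$. It has no zeros, and its coefficients are real. Cauchy's estimate on $u=\Delta$ gives $|k_n|\le e^{1-\Delta^2/2}$ whenever $nh<\rho$. Let $k_<$ be the sum of these terms. Then
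$$
\frac{k_<(\lambda)}{k(\lambda)}=1-\sum_{nh\ge\rho}\tilde\gamma_ne^{-nh\lambda},\qquad
\Big|\frac{k_<}{k}\Big|\le e^{V-\Delta^2/2+O(\log\rho)} .
$$
Since $V\le\Omega^2/2$, we have $|\tilde\gamma_n|\le e^{\Omega^2/2-\Delta^2/2+O(\log\rho)}$. So $\gamma_n=\tilde\gamma_ne^{-nh}$ satisfies $\sum|\gamma_n|\le e^{a_1\rho^2}$.

Let $\varphi$ be the standard normal density on $\mathbb R$. The Fourier transform of $\varphi-\sum\gamma_n\varphi(\cdot-nh)$ is $e^{-\omega^2/2}(k_</k)(1+\mathrm i\omega)$. By Lemma 1, its modulus is at most
$$
e^{-\Delta^2/2+O(\rho)}\min\{1,e^{(\Omega^2-\omega^2)/2}\}.
$$
The function itself is therefore uniformly at most $e^{-\Delta^2/2+O(\rho)}$.

Discard the terms with $nh>3\rho^2$, whose coefficients have absolute sum at most $e^{-\rho^2}$. Use the uniform bound on $[-4\rho^2,4\rho^2]$ and Gaussian tails outside. With $s_n=nh/\rho$, we obtain
$$
\Big\|\varphi-\sum\gamma_n\varphi(\cdot-s_n\theta)\Big\|_{L^1}\le e^{-\Delta^2/3}\tag{2}
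$$
for $\theta=\rho$.

For $0\le\theta\le\rho$, the Markov kernel $x\mapsto\mathcal N(\theta x/\rho,1-\theta^2/\rho^2)$ sends $\mathcal N(s\rho,1)$ to $\mathcal N(s\theta,1)$ for every $s$. It contracts $L^1$, so (2) holds for all these $\theta$. If $p$ is a point mass at $y$, the expectation in the theorem equals the left side of (2) with $\theta=|y|$, after a translation by $s\theta$. Integrating over $y$ gives the general case. ∎

### A.2 Proof of Theorem 2

For a step of length $h$ from $(t,\xi)$, put
$$
\Gamma(g)=L(t+h,\xi+\sqrt h\,g)/L(t,\xi),\qquad g\sim\mathcal N(0,I).
$$
This is a posterior average of $e^{\sqrt h\langle g,y\rangle-h|y|^2/2}$. Hence, for $h\le1/\mathrm{poly}$,
$$
\mathbb E\Gamma=1,\qquad \tfrac12\le\Gamma\le2\ \text{ on }|g|\le B,\qquad \mathbb E[\Gamma 1_{|g|>B}]\le e^{-2\rho^2}.\tag{3}
$$

**One step.** For a step within $[1,16\rho^2]$, we construct $\hat\Gamma\in[0,2]$ with
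$$
\mathbb E_{\xi\sim P_t,\,g}|\hat\Gamma-\Gamma|\le\mathrm{poly}\cdot\delta.\tag{4}
$$
Set $\hat\Gamma=0$ if $|g|>B$. Otherwise use $\partial_tL=-\frac12\Delta_\xi L$ to write
$$
\log\Gamma=\int_0^1\Big[\sqrt h\,g\cdot b-\tfrac h2(\operatorname{div}b+b\cdot b)\Big](t+\lambda h,\xi+\lambda\sqrt h\,g)\,d\lambda .
$$
For complex $|t'|\le1/(4\rho^2)$ and $|\xi'|\le1/(4\rho)$, the ratio $L(t+t',\xi+\xi')/L(t,\xi)$ is within $e^{3/8}-1<1/2$ of $1$. So $b$ is analytic there, with $|b|\le3\rho$. The integrand is thus analytic and bounded by poly on $|\lambda|\le2$.

Let $K=\lceil2\rho^2\rceil$. Apply $K$-point Gauss quadrature to the integral. Apply Lemma 2, with inverse-polynomial spacing, to each partial derivative. The resulting formula uses poly values of $b$, has weights bounded by poly, and has error at most $\mathrm{poly}\cdot4^{-K}$. Replace $b$ by the projection of $\hat b$ onto the ball of radius $\rho$, exponentiate, and clip at $2$. This defines $\hat\Gamma$.

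Each evaluation is at $(t+t',\xi+\xi')$, where the displacement is independent of $\xi$ and can be made smaller than any given inverse polynomial. Outside an event of probability $\delta$, we have $|\xi|\le\mathrm{poly}$. In that region the log-density of $P_t$ is poly-Lipschitz in $(t,\xi)$. So the law of the evaluation point, restricted to this event, is at most $2P_{t+t'}$. Now (1) and (3) give (4).

**Controlling the mean.** Divide the interval from $1$ to the desired time into $n=\mathrm{poly}$ equal steps. At each step, compute $\hat\Gamma$ at $g$ and at independent copies of $g$, using $\lceil16n^2\rho^2\rceil$ values in all. Put $\tilde\Gamma=\hat\Gamma(g)$ if their average is at most $1+1/n$, and $\tilde\Gamma=0$ otherwise. By exchangeability,
$$
\mathbb E[\tilde\Gamma\mid\xi]\le1+1/n\quad\text{for every }\xi.\tag{5}
$$
Apply Hoeffding's inequality to $\Gamma1_{|g|\le B}$ and Markov's inequality to $|\hat\Gamma-\Gamma|$. For $\xi\sim P_t$, the average exceeds $1+1/n$ with probability at most $e^{-2\rho^2}+2n\,\mathbb E|\hat\Gamma-\Gamma|$. Hence $\tilde\Gamma$ also satisfies (4).

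**The product.** Given $(t,\xi)$, sample a Brownian bridge from $0$ to $\xi$ at the grid times $1=t_0\le\dots\le t_n=t$. Call its values $\xi_0,\dots,\xi_n$, and put $\hat L(t,\xi)=\hat f(\xi_0)\prod_j\tilde\Gamma_j$. Then
$$
\hat L-L=(\hat f-f)(\xi_0)\prod_j\tilde\Gamma_j+\sum_jL(t_{j-1},\xi_{j-1})(\tilde\Gamma_j-\Gamma_j)\prod_{l>j}\tilde\Gamma_l .
$$
When $\xi=W_t$, the path is a Brownian motion. By (5), each product has conditional mean at most $e$. The factor $L(t_{j-1},\xi_{j-1})$ changes the law of $\xi_{j-1}$ to $P_{t_{j-1}}$. Thus $\mathbb E|\hat L-L|\le e(\delta+n\cdot\mathrm{poly}\cdot\delta)$. ∎

### A.3 Proof of Theorem 3

We may assume $a\le2$. Choose $a_1\in(\pi^2/8,a)$. Theorems 1 and 2 give a constant $c'>0$ such that, for $0<t\le1$,
$$
\mathbb E_{P_t}|\tilde L/L-1|=\mathbb E|\tilde L-L|(t,W_t)\le\delta':=\mathrm{poly}\cdot e^{-c'\rho^2}.
$$
The true transition of the bridge is the Gaussian proposal reweighted by $\Gamma$. Consider ideal trials that accept with probability $\frac12\Gamma1_{|g|\le B}$. By (3), each succeeds with probability at least $1/3$, and the accepted point is within $e^{-2\rho^2}$ of the true transition in total variation.

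The actual and ideal acceptance probabilities differ by at most twice the sum of the two relative errors of $\tilde L$. If $\xi\sim P_t$, then by (3) the law of $\xi'$ on $\{|g|\le B\}$ is at most $2P_{t+h}$. So a coupled pair of trials disagrees with probability at most $6\delta'$.

Summing the one-step errors under the true marginals bounds the final error by
$$
h^{-1}\big(6\lceil\rho^2\rceil\delta'+(2/3)^{\rho^2}+e^{-2\rho^2}\big).
$$
This is at most $e^{-c\rho^2}$ when $c$ is small and $d\le e^{c\rho^2}$. ∎

### A.4 Proof of Theorem 4

**Constants.** Fix $a_0\in(a,\pi^2/8)$ and put $\nu=1-\sqrt{8a_0}/\pi>0$. Choose $\epsilon>0$ sufficiently small, in particular with $a(1+\epsilon)^2<a_0$. Set
$$
r=\rho/(1+\epsilon),\qquad X=2/\epsilon,\qquad T=128X^2,\qquad\kappa=\epsilon^2/10 .
$$
Next choose a large constant $D_0$ and small constants $\iota,\eta,c$, in this order, each depending on the preceding ones. Finally let $r\to\infty$.

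We work in dimension $d=\lceil D_0r^2\rceil$ and put $D=d/r^2$. Larger dimensions follow by padding $p$ with zero coordinates, on which $L$ does not depend. We repeatedly use the bound $\mathbb P(|\langle v,e\rangle|\ge s)\le2e^{-ds^2/(2|v|^2)}$ for a uniform unit vector $e$.

**The mask.** Define the shell
$$
\mathcal S_\kappa=\big\{(t,\xi):1\le t\le T,\ \big||\xi|/\sqrt d-\sqrt t\big|\le\kappa\big\}.
$$
Fix an $e^{-2r^2}$-net $\mathcal T\subset\mathcal S_{2\kappa}$ of size $e^{O(r^4)}$, and let $N=\lceil e^{2cr^2}\rceil$. A *test function* is a sum of at most $N$ terms,
$$
\phi(y)=\sum_i\gamma_ie^{\langle\xi_i,y\rangle-t_i|y|^2/2},\qquad(t_i,\xi_i)\in\mathcal T,\quad\|\gamma\|_2\le e^{a_0r^2}.
$$

For each integer $1\le\ell\le X^2r^2$, draw a layer of $\lceil e^{\ell+\kappa r^2}\rceil$ independent points from $\mu=\mathcal N(0,I/D)$. Put $m_y=e^{-\ell-2\kappa r^2}$ for $y$ in layer $\ell$. The union $\mathcal M$ of the layers has $|\mathcal M|+1\le e^{2X^2r^2}$. With probability $1-o(1)$ it has two properties.

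- **(M1)** Its points have norms in $[r/2,(1+\epsilon/2)r]$ and mutual distances at least $r/2$.
- **(M2)** If a test function satisfies $|\phi(y)|\le1/m_y$ on $\mathcal M$, then for every layer $\ell$,
$$
\mu\{y:|y|\le2r,\ |\phi(y)|>3e^{\ell+2\kappa r^2}\}\le e^{-\ell}.
$$

Property (M1) follows from Gaussian concentration, since $D_0$ is large.

For (M2), round the coefficients to obtain $e^{N\,\mathrm{poly}}$ functions $\phi'$ that approximate every test function within $1$ on $|y|\le2r$. If $\{|\phi'|>e^{\ell+2\kappa r^2}+1\}$ has measure above $e^{-\ell}$, then layer $\ell$ misses it with probability at most $\exp(-e^{\kappa r^2})$. A union bound applies because $2c<\kappa$. We fix a mask with both properties.

**The distribution.** Let $z$ be uniform on the sphere of radius $r$. Let $g$ be an independent standard Gaussian vector indexed by $\mathcal M\sqcup\mathcal T$. Define
$$
p=\frac1r\delta_0+\sum_{y\in\mathcal M}m_y(r^3+g_y)\,\delta_y+\Lambda(g)\,\delta_z,\qquad
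\Lambda(g)=1-\frac1r-\sum_ym_y(r^3+g_y).
$$
Call $(z,g)$ *valid* if $\|g\|_\infty\le r^3$ and $z$ is at distance at least $r/2$ from $\mathcal M$. This has probability $1-o(1)$. Since $\sum m_y\le\mathrm{poly}\cdot e^{-\kappa r^2}$, a valid pair gives a probability measure on the ball of radius $\rho$, with $\Lambda(g)=1-o(1)$.

**The estimators.** Form a table whose entry at $i\in\mathcal T$ is $L(t_i,\xi_i)+e^{-a_0r^2}g_i$. For a valid pair, $L\ge1/r$ and $\log L$ is $\rho^2$-Lipschitz. So the nearest entry gives $L$ anywhere on $\mathcal S_{2\kappa}$ with relative error $\mathrm{poly}\cdot e^{-a_0r^2}$. We define $\hat f$ (at $t=1$) and $\hat b$ in three regions.

1. On $\mathcal S_\kappa$, read $\hat f$ from the table. Compute $\hat b$ as $\nabla L/L$ from table values, using Lemma 2 with $K=\lceil2r^2\rceil$ and spacing $1/(12K\rho)$. The errors are at most $\mathrm{poly}\cdot e^{-a_0r^2}$.
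2. For $t\le T$ outside $\mathcal S_\kappa$, put $\hat f=1/r$ and $\hat b=0$. The errors are bounded by $1$ and $\rho$. This region has $P_t$-probability at most $e^{-4r^2}$, since $D_0$ is large.
3. For $t>T$, put $\hat b=0$ if $|\xi|>t\sqrt d$. Otherwise let $\hat b$ be the point of $\mathcal M\cup\{0,z\}$ that maximizes $\langle\xi,y\rangle-t|y|^2/2$, with ties broken in a fixed order.

In the third region,
$$
\mathbb P(\hat b\ne Y)\le e^{-td/32}+(|\mathcal M|+1)e^{-tr^2/32}\le2e^{-tr^2/64}.
$$
By Jensen's inequality, $t\|\hat b-b\|_{L^2}\le t\|\hat b-Y\|_{L^2}\le3\rho t\,e^{-tr^2/128}$. Hence the estimators are $e^{-a\rho^2}$-accurate for every valid $(z,g)$. A sampler making $e^{c\rho^2}$ evaluations reads at most $N$ table entries.

The main step is the following statement, proved in A.5.

**Proposition 1.** Suppose a test function satisfies $|\phi(y)|\le1/m_y$ on $\mathcal M$. If $|z|=r$ and $|\langle\xi_i,z\rangle|\le\eta r^2$ for all its terms, then $|\phi(z)|\le e^{-\nu^2r^2/4}$.

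**The hidden point is not found.** Fix the sampler's random seed. Extend the sampler to arbitrary tables, keeping its query budget. In the *null experiment*, delete the contribution of $\Lambda(g)\delta_z$ from the table, and delete $z$ from the candidates in region 3. The null run is independent of $z$.

Let $A_z=\{x:|x|\le2\sqrt d,\ \langle x,z\rangle\ge r^2/2\}$. Let $\mathcal E_z$ be the event that:

- every table entry read satisfies $|\langle\xi_i,z\rangle|\le\eta r^2$;
- every query with $t>T$ and $|\xi|\le t\sqrt d$ satisfies $\langle\xi,z\rangle<tr^2/2$;
- the output lies outside $A_z$.

Given the null run, each individual requirement fails with probability at most $2e^{-\eta^2r^2/(8T)}$ over $z$. Since $c$ is small, $\mathcal E_z$ has null probability $1-o(1)$. On $\mathcal E_z$, the candidate $z$ always loses to the origin in region 3. So on this event the real and null experiments differ only through their tables.

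Fix $z$ and subtract the known null means from the table. The null entries have the form $\langle v_i,g\rangle$. The real entries are $\langle v_i,g\rangle+\Lambda(g)\theta_i$, where $\theta_i=e^{\langle\xi_i,z\rangle-t_ir^2/2}$. For coefficients $\gamma$ on the entries read, with associated sum $\phi$,
$$
\Big|\sum\gamma_iv_i\Big|^2=\sum_{y\in\mathcal M}m_y^2\phi(y)^2+e^{-2a_0r^2}\|\gamma\|_2^2,\qquad\sum\gamma_i\theta_i=\phi(z).
$$
By Proposition 1 and homogeneity, on $\mathcal E_z$ we have $|\sum\gamma_i\theta_i|\le e^{-\nu^2r^2/4}|\sum\gamma_iv_i|$ for all $\gamma$. Apply Lemma 4 and average over $z$ and the seed. Then $\mathcal E_z$ has probability $1-o(1)$ in the real experiment as well.

Consequently some valid $(z,g)$ has $\hat q(A_z)=o(1)$. On the other hand, $q_\sigma(A_z)=1-o(1)$. Also $p(\{z\})=1-o(1)$, and $A_z$ contains the ball of radius $r/2$ about $z$. Both conclusions follow. ∎

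### A.5 Proof of Proposition 1

Write $\mathbf v_i=\xi_i/\sqrt D$ and $\mathbf z=\sqrt D\,z$, and let the dot product on $\mathbb C^d$ be bilinear. Define
$$
F(\mathbf u)=\sum_i\gamma_i\exp\Big(\mathbf v_i\cdot\mathbf u-\frac{t_i\,\mathbf u\cdot\mathbf u}{2D}\Big).
$$
Then $F(\mathbf u)=\phi(\mathbf u/\sqrt D)$ for real $\mathbf u$, and $\mu$ becomes $\mathcal N(0,I)$. Moreover,
$$
|\mathbf z|^2=d,\qquad|\mathbf v_i\cdot\mathbf z|\le\eta r^2,\qquad\big||\mathbf v_i|-r\sqrt{t_i}\big|\le2\kappa r .
$$
We bound $F$ on a complex cone with vertex $\mathbf z$, and then average over the cone.

**Step 1: choosing the cone.** Take an odd integer $k=2n+3$ in $[\kappa r^2,\kappa r^2+2)$. Since $\log N\le3cr^2$ and $c$ is small, a random choice gives a vector $\mathbf z'\perp\mathbf z$ with $|\mathbf z'|^2=d$ and
$$
|\chi_i|\le\eta r/X\quad\text{for all }i,\qquad\text{where }\chi_i=\mathbf v_i\cdot\mathbf z'/\sqrt k .
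$$

Let $H=\{\mathbf z,\mathbf z'\}^\perp$. The Johnson–Lindenstrauss lemma [13], with polarization, says that some rescaled orthogonal projection of rank $k$ preserves all inner products of $N$ unit vectors up to $O(\sqrt{\log N/k})$. So there is a $k$-dimensional subspace $E\subset H$ such that $Q=\sqrt{d/k}\,\mathrm{proj}_E$ satisfies
$$
|Q\mathbf v_i\cdot Q\mathbf v_l-\mathrm{proj}_H\mathbf v_i\cdot\mathrm{proj}_H\mathbf v_l|\le(\eta r/X)^2\quad\text{for all }i,l.
$$
In particular, $\beta_i=|Q\mathbf v_i|$ obeys
$$
|\beta_i-r\sqrt{t_i}|\le3\kappa r.\tag{6}
$$
Also $|Q\mathbf v|\le|\mathrm{proj}_H\mathbf v|+\eta r/X$ on the convex hull of the vectors $\pm\mathbf v_i$. By the minimax theorem, for every unit vector $\mathbf e\in E$ there is $\mathbf w\in H$ with
$$
|\mathbf w|\le1,\qquad\max_i|\mathbf v_i\cdot(\sqrt{d/k}\,\mathbf e-\mathbf w)|\le\eta r/X.\tag{7}
$$

The cone consists of the points
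$$
\mathbf y=\mathbf z+\frac{x}{\sqrt k}\big(\sqrt d\,\mathbf e\pm\mathrm i\mathbf z'\big),\qquad x\in\mathbb R,\quad\mathbf e\in E,\quad|\mathbf e|=1 .
$$
All of them satisfy $\mathbf y\cdot\mathbf y=d$. Steps 2 and 3 prove that
$$
|F(\mathbf y)|\le e^{x^2/2+6\kappa r^2}\qquad(|x|\le Xr).\tag{8}
$$

**Step 2: real points controlled by the mask.** Fix such a $\mathbf y$, and take $\mathbf w$ from (7). Let $\mathbf o$ be the point nearest the origin on the line through $x\mathbf w$ and $\operatorname{Re}\mathbf y$. Then $|\mathbf o|\le|x|$.

Since $|\operatorname{Re}\mathbf y|\ge\sqrt d\ge2|x|$, the vector $\operatorname{Re}\mathbf y-\mathbf o$ is a multiple of $\operatorname{Re}\mathbf y-x\mathbf w$ by a factor of modulus at most $2$. Thus
$$
|\mathbf v_i\cdot(\operatorname{Re}\mathbf y-\mathbf o)|\le4\eta r^2,\qquad|\mathbf v_i\cdot\operatorname{Im}\mathbf y|\le\eta r^2.\tag{9}
$$

Put $s=\sqrt{1-|\mathbf o|^2/d}$, and define $\theta_0$ by $s\sinh\theta_0=\pm x/\sqrt k$. Then $|\theta_0|\le2X/\sqrt\kappa$. Let
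$$
\mathbf p=(\operatorname{Re}\mathbf y-\mathbf o)/\cosh\theta_0,\qquad\mathbf p'=s\mathbf z'.
$$
The vectors $\mathbf o,\mathbf p,\mathbf p'$ are orthogonal, and $|\mathbf p|^2=|\mathbf p'|^2=s^2d$. For $\mathbf g\sim\mathcal N(0,I)$, define
$$
\mathbf u(\alpha,\theta)=\mathbf o+\sin\alpha\,(\mathbf p\cos\theta+\mathbf p'\sin\theta)+s\,\mathbf g\cos\alpha .
$$
For every $\mathbf g$, we have $\mathbf u(\pi/2,\mathrm i\theta_0)=\mathbf y$.

Let $\mathcal G$ be the event that $|\mathbf g|^2-d$, and the inner products of $\mathbf g$ with $\mathbf o,\mathbf p,\mathbf p'$ and every $\mathbf v_i$, are all at most $\eta r^2$ in absolute value. It has probability $1-o(1)$. On $\mathcal G$, real angles give
$$
\big||\mathbf u|^2-d\big|\le7\eta r^2.\tag{10}
$$

Let $j=\lceil\iota r^2\rceil$, and consider the grid with $4j+1$ equally spaced values of each of $\alpha,\theta\in[0,1/D]$. At a grid point, $\mathbf u$ is Gaussian with covariance $s^2\cos^2\!\alpha\,I$. On $\mathcal G$, its log-density with respect to $\mathcal N(0,I)$ is
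$$
\tfrac12(|\mathbf u|^2-|\mathbf g|^2)-d\log(s\cos\alpha)\le4\eta r^2+\frac{x^2}2+\frac{(X^4+1)r^2}{D}\le\frac{x^2}2+\kappa r^2 .
$$
Apply (M2) with $\ell=\lceil x^2/2+2\kappa r^2\rceil$. The probability that $\mathcal G$ holds and $|F(\mathbf u)|>3e^{\ell+2\kappa r^2}$ is at most $e^{-\kappa r^2}$. There are only $O(r^4)$ grid points. We can therefore fix $\mathbf g\in\mathcal G$ such that
$$
|F(\mathbf u)|\le9e^{x^2/2+4\kappa r^2}\quad\text{on the whole grid}.\tag{11}
$$

**Step 3: continuation to the cone.** Write
$$
F(\mathbf u)=\sum_i\gamma_ie^{\mathbf v_i\cdot\mathbf o-t_ir^2/2}\,e^{Z_i},\qquad
Z_i=\mathbf v_i\cdot(\mathbf u-\mathbf o)-\frac{t_i(\mathbf u\cdot\mathbf u-d)}{2D}.
$$
The prefactors have absolute sum at most $e^{C_1r^2}$, where $C_1=2+2X\sqrt T$. By (9), (10) and the definition of $\mathcal G$, we have $|Z_i|\le10\eta r^2$ both on the grid and at $(\pi/2,\mathrm i\theta_0)$.

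Replace each $e^{Z_i}$ by its Taylor polynomial of degree $j$. This gives a trigonometric polynomial $S(\alpha,\theta)$ of degree at most $2j$ in each variable. At the points just listed,
$$
|F-S|\le e^{C_1r^2}(30\eta/\iota)^j\le1,
$$
because $\eta$ was chosen after $\iota$.

Now interpolate $S$ from the grid. In one variable, the Lagrange basis functions are
$$
\prod_{l\ne l_0}\frac{\sin((\theta-\theta_l)/2)}{\sin((\theta_{l_0}-\theta_l)/2)},
$$
with nodes indexed by $1\le l\le4j+1$. The denominator has modulus at least $(4j\pi D)^{-4j}(l_0-1)!\,(4j+1-l_0)!$. So the absolute values of the basis functions sum to at most $(18D)^{4j}e^{2j|\operatorname{Im}\theta|}$. Hence
$$
|S(\pi/2,\mathrm i\theta_0)|\le(18D)^{8j}e^{2j|\theta_0|}\max_{\rm grid}|S|\le e^{\kappa r^2}\max_{\rm grid}|S|,
$$
by the choice of $\iota$. Together with (11), this proves (8).

**Step 4: averaging.** Average $F(\mathbf y)$ over $\mathbf e$ and the sign. The result is the entire function
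$$
\psi(x)=\sum_i\gamma_ie^{\mathbf v_i\cdot\mathbf z-t_ir^2/2}\cos(\chi_ix)J(\beta_ix),\qquad
J(s)=C_n\int_{-1}^1e^{s\omega}(1-\omega^2)^n\,d\omega,
$$
where $C_n\le n+1$ makes $J(0)=1$. We have $\psi(0)=\phi(z)$, and $\psi$ satisfies the bound in (8).

Put $U(\omega)=(1-\omega^2)^n$. Repeated integration by parts gives
$$
s^{2n+1}J(s)=e^s\Pi(s)-e^{-s}\Pi(-s),\qquad
\Pi(s)=C_n\sum_{l=0}^{2n}(-1)^lU^{(l)}(1)\,s^{2n-l}.
$$
Since $|U^{(l)}(1)|\le2^n(2n)^l$, we have $|\Pi(s)|\le(n+1)2^n(|s|+2n)^{2n}$. Define
$$
G(\zeta)=e^{-\zeta^2/2}\sum_i\gamma_ie^{\mathbf v_i\cdot\mathbf z-t_ir^2/2}\cos(\chi_i\zeta)\,e^{\beta_i\zeta}\,\frac{\Pi(\beta_i\zeta)}{(\beta_ir)^{2n+1}} .
$$
Then
$$
G(\zeta)-G(-\zeta)=(\zeta/r)^{2n+1}e^{-\zeta^2/2}\psi(\zeta).\tag{12}
$$

We check the hypotheses of Lemma 3. Since $2n+1\le\kappa r^2\le\beta_ir$, the last fraction in $G$ has modulus at most $2^n(1+|\zeta|/r)^{2n}\le e^{\kappa r(r+|\zeta|)}$. For $\zeta=x+\mathrm iy$, (6) and $t_i\ge1$ give
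$$
\big|e^{-\zeta^2/2+\beta_i\zeta-t_ir^2/2}\big|\le e^{3\kappa r|\zeta|+y^2/2-(r-x)_+^2/2}.
$$
The remaining factors contribute at most $\sqrt N\,e^{a_0r^2+\eta r(r+|\zeta|)}$. As $10\kappa=\epsilon^2$, hypothesis (i) holds.

For real $|x|\le Xr$, (8) and (12) give $|G(x)-G(-x)|\le X^{\kappa r^2}e^{6\kappa r^2}\le e^{\epsilon r^2}$. This is hypothesis (ii).

Finally, combine Lemma 3 with (12), and apply the maximum principle to $\psi$ on $|\zeta|\le\nu^2r/50$:
$$
|\phi(z)|=|\psi(0)|\le2\,(50/\nu^2)^{\kappa r^2}e^{\nu^4r^2/5000}e^{-\nu^2r^2/3}\le e^{-\nu^2r^2/4}.\qquad∎
$$

### A.6 Additional Lemmas

**Proof of Lemma 1.** We have $\int w(s)s^{-2}ds=2\Omega$ and $w(s)/s^2\le1/2$. Therefore
$$
0\le\frac{2\Omega u}\pi-V(u,0)=\frac u\pi\int\frac{w(s)}{s^2}\,\frac{u^2}{u^2+s^2}\,ds\le\frac{u^2}2 .
$$
The function $\Omega^2/2-w$ and the Poisson kernel are symmetric and decreasing in $|s|$. Their convolution is largest at $0$, so $V(u,\omega)\ge V(u,0)$.

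Considering $|s|\le\Omega$ and $|s|>\Omega$ separately gives $w(\omega+s)+w(\omega-s)\le\omega^2+2w(s)$. Integrating yields $V(u,\omega)\le\omega^2/2+V(u,0)$. ∎

**Lemma 2** (central differences). For each $K\ge1$ there are real weights $|\alpha_l|\le1$, $|l|\le K$, such that
$$
\Big|F'(0)-\sum_l\alpha_lF(l)\Big|\le4^{-K}\sup_{|\zeta|\le3K}|F(\zeta)|
$$
for every $F$ analytic on this disc.

*Proof.* Differentiate the interpolating polynomial at $0$. The weights are $\alpha_0=0$ and $\alpha_l=(-1)^{l+1}K!^2/(l\,(K-l)!\,(K+l)!)$. With $U(\zeta)=\prod_l(\zeta-l)$, Hermite's formula gives the error as
$$
\frac1{2\pi\mathrm i}\oint_{|\zeta|=3K}\frac{U'(0)F(\zeta)}{U(\zeta)\,\zeta}\,d\zeta .
$$
Now use $|U'(0)|\le K^{2K}$ and $|U(\zeta)|\ge(2K)^{2K+1}$. ∎

**Lemma 3** (limit of prediction). Let $0<a_0<\pi^2/8$ and $\nu=1-\sqrt{8a_0}/\pi$. Let $\epsilon$ be sufficiently small, and then $r$ sufficiently large. Suppose that $G$ is entire and:

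(i) $\log|G(\zeta)|\le a_0r^2+\epsilon^2r(r+|\zeta|)+y^2/2-(r-x)_+^2/2$ for all $\zeta=x+\mathrm iy$;

(ii) $|G(x)-G(-x)|\le e^{\epsilon r^2}$ for real $|x|\le2r/\epsilon$.

Then $|G(\zeta)|\le e^{-\nu^2r^2/3}$ for $|\zeta|\le\nu^2r/50$.

*Proof.* Put $u_1=2\epsilon r$ and $M=1+\sup_{x\le0}e^{-u_1x}|G(x)|$, which is finite by (i). Use (ii) on $[0,2r/\epsilon]$ and (i) for $|x|>2r/\epsilon$. This gives
$$
\int e^{-u_1x}|G(x)|\,dx\le Me^{2\epsilon r^2}.\tag{13}
$$

For $\lambda=u+\mathrm i\omega$ with $u\ge u_1$, define
$$
\hat G(\lambda)=\int e^{-\lambda x}G(x)\,dx,\qquad A(\lambda)=\hat G(\lambda)e^{r\lambda-\lambda^2/2}.
$$
Shift the contour to $\operatorname{Im}\zeta=-\omega$. Apply (i), together with
$$
\int e^{-u'x-(r-x)_+^2/2}dx\le4e^{-u'r+u'^2/2}\qquad(u'=u\pm\epsilon^2r\ge1).
$$
The result is
$$
\log|A(\lambda)|\le a_0r^2+3\epsilon^2r(r+|\lambda|).\tag{14}
$$

Take $\Omega=\sqrt{2a_0}\,r$ in Lemma 1. We claim that on the half-disc $\{u\ge u_1,\ |\lambda-u_1|\le r/\epsilon\}$,
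$$
\log|A(\lambda)|\le\log M+V(u-u_1,\omega)+O(\epsilon r^2),
$$
with an absolute implied constant. On the diameter, where $V=w$, this follows from (13) and (14). On the arc it follows from (14), because $V\ge a_0r^2-O(\epsilon r^2)$ there. The maximum principle for subharmonic functions proves the claim.

Let $u_0=r-2\Omega/\pi=\nu r$. By Lemma 1, for $|\omega|\le4r$,
$$
\log|\hat G(u_0+\mathrm i\omega)|\le\log M-u_0^2/2+O(\epsilon r^2).
$$
For $|\omega|>4r$, (14) bounds the left side by $-\omega^2/4$. Laplace inversion now gives
$$
|G(x+\mathrm iy)|\le M\exp\big(u_0x+4r|y|-\nu^2r^2/2+O(\epsilon r^2)\big)\qquad(|y|\le r/2).
$$
Taking $y=0$ and $x\le0$ shows that $M\le1+M/2$, so $M\le2$. Taking $|\zeta|\le\nu^2r/50$ then proves the lemma. ∎

**Lemma 4** (adaptive measurements). Let $g$ be a standard Gaussian vector and let $v_i$ be linearly independent vectors. Let $\Lambda(g)=\lambda_0-\langle m,g\rangle$ with $|\lambda_0|,|m|\le1$. A deterministic algorithm adaptively reads entries of a table. The entries are $\langle v_i,g\rangle$ under $\mathbb P_0$, and $\langle v_i,g\rangle+\Lambda(g)\theta_i$ under $\mathbb P_1$.

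Fix $0<\varepsilon\le1/10$. Call a set of entries *quiet* if $|\sum\gamma_i\theta_i|\le\varepsilon|\sum\gamma_iv_i|$ for all $\gamma$ supported on it. If the set read is quiet on an event $\mathcal E$ of transcripts, then $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-3\varepsilon$.

*Proof.* Stop the algorithm just before the set read ceases to be quiet. This does not affect $\mathcal E$.

Apply Gram–Schmidt to the distinct vectors read, obtaining $e_1,e_2,\dots$. Apply the same linear operations to the $\theta_i$ and to the answers, obtaining $h_j$ and $\zeta_j$. After the stop, complete the $e_j$ to an orthonormal basis by a fixed rule, with $h_j=0$ and $\zeta_j=\langle e_j,g\rangle$. Then $e_j$ and $h_j$ are functions of $\zeta_1,\dots,\zeta_{j-1}$, and quietness gives $|h|\le\varepsilon$. If $O$ is the matrix with rows $e_j$, the two experiments are
$$
\zeta=Og\qquad\text{and}\qquad\zeta=Og+\Lambda(g)h .
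$$

Given the past, the next answer has the same law as if the measurement vectors had been fixed in advance. So the density at $\zeta$ can be computed with $O$ and $h$ frozen at their values there. Put $J=1-\langle h,Om\rangle\in[1-\varepsilon,1+\varepsilon]$ and $\beta=\Lambda(O^\top\zeta)/J$. A change of variables gives
$$
\frac{d\mathbb P_1}{d\mathbb P_0}(\zeta)=J^{-1}\exp\big(\beta\langle h,\zeta\rangle-\beta^2|h|^2/2\big).
$$
Under $\mathbb P_0$ we have $O^\top\zeta=g$, so $\mathbb E_0\beta^2\le2/(1-\varepsilon)^2$. The sum $\langle h,\zeta\rangle$ is a martingale transform, so $\mathbb E_0\langle h,\zeta\rangle^2\le\varepsilon^2$. By Cauchy–Schwarz, the total variation distance between the two laws of $\zeta$ is at most $\mathbb E_0|\log(d\mathbb P_1/d\mathbb P_0)|\le3\varepsilon$. ∎
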